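# ESTIMATING A MULTIVARIATE LOG-CONCAVE DENSITY TO FIXED ACCURACY FROM $(C\log p)^{p/2}$ OBSERVATIONS

Claude

*Autonomous unpublished manuscript*

**1. Introduction and summary.** Suppose that $x_1,\ldots,x_n$ are drawn independently from a density $f$ on $\mathbb R^p$, $p\ge2$, of which it is known only that $\log f$ is concave. This paper asks how large $n$ must be, as a function of $p$, before $f$ can be estimated. The quantity studied is

$$R(n,p)=\inf_{\hat f_n}\ \sup_f\ E\int|\hat f_n-f|, \tag{1.1}$$

where $\hat f_n$ ranges over estimates that are probability densities and $f$ over all log-concave densities.

Loftsgaarden and Quesenberry (1965) estimated a multivariate density from the volume of a random neighborhood. They proved consistency and left efficiency at finite $n$ for later study. Their formula for the volume of a sphere shows what difficulty to expect. Under the standard normal law, a sphere of radius $r$ has probability at most $(er^2/p)^{p/2}$. A neighborhood of bounded radius is therefore likely to be empty until $n$ reaches $(cp)^{p/2}$.

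The same sample size appears in the later work on log-concave densities. Kim and Samworth (2016), Diakonikolas, Kane and Stewart (2017), and Kur, Dagan and Rakhlin (2019) studied rates of convergence for fixed $p$; Samworth (2025) gives a survey. Up to logarithms, the minimax rate is $n^{-2/(p+4)}$ in $L^1$ and $n^{-2/(p+1)}$ in squared Hellinger distance. The upper bounds have constants depending on $p$. Where these have been tracked, they lead to sample sizes of order $p^{p/2}$ or more, apart from factors exponential in $p$. So do the entropy bounds of Dudley (1974) and Bronshtein (1976) for convex sets. The maximum likelihood estimate really does need that many observations (Section 6).

The known lower bounds are much smaller. Goyal and Rademacher (2009) showed that $2^{c\sqrt p}$ observations are needed. Kur, Dagan and Rakhlin (2019, Theorem 1) raised this to $2^{cp}$. They proved that the minimax squared Hellinger risk is at least $cn^{-2/(p+1)}$, with an absolute $c>0$, already for uniform distributions on convex bodies. To my knowledge no upper bound of the form $p^{o(p)}$ was known, even for those distributions.

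It is shown here that the lower bound is nearly the truth. With absolute constants $c,C>0$,

$$c\,n^{-2/p}\ \le\ R(n,p)\ \le\ C\log\big(p\,n^{1/p}\big)\,n^{-2/p}\qquad(p\ge2,\ 1\le n\le e^{p^2}). \tag{1.2}$$

The left side follows from the result just quoted, and the right side is new. In this range of $n$, the two rates for fixed $p$ agree with $n^{-2/p}$ up to absolute factors. Thus $(C\log p)^{p/2}$ observations give any fixed accuracy, with $C$ depending only on that accuracy. At $n=\lceil p^{p/2}\rceil$ the minimax risk is $O(\log p/p)$, while the worst-case risk of maximum likelihood stays bounded away from zero.

The main step, Theorem 4.1, bounds the number of convex bodies that differ pairwise in a given fraction of their volume. Given too many such bodies, we weight them so that their fluctuation about the average has small variance along every fixed function. We then blur all of them by Gaussian noise and follow their geometric mean, which is log-concave, as the noise is removed. A Riemannian metric adapted to this mean has few eigenfunctions of low frequency, and convexity bounds the energy of the fluctuation in that metric. These facts together force the fluctuation to be small.

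Several ideas are borrowed. The metric is that of the moment map (Cordero-Erausquin and Klartag (2015), Klartag (2014), Fathi (2019)), and its curvature was computed by Kolesnikov (2014). Counting eigenvalues through Wang's Harnack inequality is a known method; see Milman (2018). The weighting is a variational form of the pinning lemmas discussed by Eldan (2020). Klivans, O'Donnell and Servedio (2008) used low frequencies to learn convex sets under a known Gaussian measure.

Whether the logarithm in (1.2) can be removed is not settled here. The estimate searches a very large finite set, and no claim of computational efficiency is made.

**2. Preliminaries and notation.** The letters $c,C$ denote positive absolute constants, which may change from line to line. $B$ is the Euclidean unit ball, and $|\cdot|$ denotes length or volume. Put $H^2(f,g)=\int(\sqrt f-\sqrt g)^2$. Recall that $H^2(f,g)$ is at most $\|f-g\|_1$, and at most the Kullback–Leibler divergence $\mathrm{KL}(f\|g)$.

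A density is *isotropic* if it has mean $0$ and covariance $I$. A convex body is *isotropic* if it has volume $1$ and its uniform distribution has mean $0$ and covariance proportional to $I$. The following published results will be used.

(A) A log-concave density $q$ on $\mathbb R^d$ with covariance $\Sigma$ satisfies $(\sup q)(\det\Sigma)^{1/2}\le C^d$. This is the slicing theorem of Klartag and Lehec (2025). With Kannan, Lovász and Simonovits (1995, Theorem 4.1), it shows that an isotropic body $K$ has covariance at most $CI$ and satisfies $cB\subset K\subset CdB$.

(B) An isotropic log-concave density on $\mathbb R^p$ is at least $2^{-8p}$ on $\frac19B$. If $p=1$, it is at most $1$ everywhere (Lovász and Vempala (2007)).

(C) If $e^{-\psi}$ is a log-concave density on $\mathbb R^d$ with mean $0$, and $\psi^*$ is the Legendre transform of $\psi$, then $\int e^{-\psi^*}\le(2\pi)^d$ (Artstein-Avidan, Klartag and Milman (2004)).

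(D) Let $\nabla\Phi$ be the Brenier map from a density $e^{-W}$ to a density $e^{-V}$, that is, the unique gradient of a convex function carrying the first to the second. If $\nabla^2W\le bI$ and $\nabla^2V\ge\alpha I$, where $b,\alpha>0$, then $\nabla\Phi$ is $\sqrt{b/\alpha}$-Lipschitz (Caffarelli (2000); see Chewi and Pooladian (2023) for this form). By mollification, this applies to potentials with Lipschitz gradients.

(E) Suppose that $V,W$ are smooth and convex and that this Brenier map is a smooth diffeomorphism of $\mathbb R^d$. Then $\mathbb R^d$, with the metric $\nabla^2\Phi(y)$ and the measure $e^{-W(y)}dy$, has nonnegative Bakry–Émery curvature (Kolesnikov (2014)).

(F) Let $\mathcal L$ be the weighted Laplacian of a complete weighted manifold with nonnegative Bakry–Émery curvature, and let $P_s=e^{s\mathcal L}$. For bounded measurable $w$,

$$(P_sw(x))^2\le P_s(w^2)(x')\exp\{\operatorname{dist}(x,x')^2/(2s)\}$$

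(Wang (1997)).

(G) Given densities $g_1,\ldots,g_N$ and $m$ observations from a density $g$, the minimum distance rule of Yatracos (1985) selects one of the $g_j$ with expected $L^1$ error at most

$$3\min_j\|g_j-g\|_1+\{8\log(2N^2)/m\}^{1/2}$$

(Devroye and Lugosi (2001, Chapters 6 and 7)).

Two elementary lemmas are also needed.

LEMMA 2.1. *Let $q$ be a log-concave density on $\mathbb R^d$ with covariance $\Sigma$, and let $M\ge0$. The set $\Omega=\{q\ge e^{-Md}\sup q\}$ is covered by at most $2(2e^{M/2})^d$ translates of $4\sqrt d\,\Sigma^{1/2}B$ with centers in $\Omega$. Its complement has probability at most $(2e^{-M/2})^d$.*

Proof. We may take $q$ isotropic, so that $2\sqrt dB$ has probability at least $3/4$. For $x\in\Omega$ and every $z$,

$$q((x+z)/2)\ge\sqrt{q(x)q(z)}\ge e^{-Md/2}q(z). \tag{2.1}$$

Hence the ball $x/2+\sqrt dB$ has probability at least $\frac34(2e^{M/2})^{-d}$. These balls are disjoint for points $x$ more than $4\sqrt d$ apart. A maximal set of such points gives the covering.

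Next integrate the first inequality of (2.1) in $z$ and let $q(x)$ tend to $\sup q$. This gives $\int\sqrt{q\sup q}\le2^d$. Off $\Omega$ we have $q\le e^{-Md/2}\sqrt{q\sup q}$, and the last assertion follows. ∎

LEMMA 2.2. *Let $v_1,\ldots,v_N$ have norm at most $b$ in a real Hilbert space, and let $\lambda>0$. There is a probability $\pi$ on $\{1,\ldots,N\}$ whose entropy $S(\pi)=-\sum\pi_j\log\pi_j$ is at least $\log N-\lambda b^2$, and such that*

$$\operatorname{var}_\pi\langle v,e\rangle\le\|e\|^2/(2\lambda)\quad\text{for every }e.$$

Proof. Let $\pi$ maximize $S(\pi)+\lambda\|E_\pi v\|^2$. Comparison with the uniform distribution gives the entropy bound. If $E_\pi g=0$, then $\pi_j(1+\delta g_j)$ is a probability for small $|\delta|$. The second derivative of the criterion at $\delta=0$ cannot be positive, so

$$2\lambda\|E_\pi(gv)\|^2\le E_\pi g^2.$$

Take $\|e\|=1$ and $g=\langle v-E_\pi v,e\rangle$. Then $\|E_\pi(gv)\|\ge\langle E_\pi(gv),e\rangle=E_\pi g^2$, whence $E_\pi g^2\le1/(2\lambda)$. ∎

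**3. A metric adapted to a log-concave density.** We need a metric with two properties. The Hessian of the logarithm of the density should have small trace in it, and there should be few functions of small energy. The next theorem supplies such a metric, whose inverse matrix is denoted by $\tau$. Norms of functions in this section are those of $L^2(\mu)$, and HS denotes the Hilbert–Schmidt norm.

THEOREM 3.1. *Let $\mu$ be a probability on $\mathbb R^d$ with density $e^{-V}$, where $V$ is smooth and $\alpha I\le\nabla^2V\le\beta I$ for some $0<\alpha\le\beta<\infty$. Let $\theta\ge1$ and $M\ge1$. There are a bounded field $\tau$ of positive definite matrices, a Borel set $A$, and an operator $T$ of norm at most $1$ on $L^2(\mu)$ such that*

$$\int\operatorname{tr}(\tau\nabla^2V)\,d\mu=d,\qquad\mu(A^c)\le e^{-Md},\qquad\|T\|_{\rm HS}^2\le(C_M\theta)^{d/2}. \tag{3.1}$$

*Moreover, every bounded smooth $w$ with bounded gradient satisfies*

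$$\|1_Aw\|\le\Big(\frac1{\theta d}\int\nabla w\cdot\tau\nabla w\,d\mu\Big)^{1/2}+\|Tw\|. \tag{3.2}$$

*The constant $C_M$ depends on $M$ only.*

Proof. Translate $\mu$ to have mean $0$.

*The metric.* We first find a smooth $\psi$ such that $\nu=e^{-\psi(y)}dy$ is a probability, $\nabla\psi$ carries $\nu$ to $\mu$, and

$$\beta^{-1}I\le\nabla^2\psi\le\alpha^{-1}I. \tag{3.3}$$

This is the moment map. A construction is included because both bounds are needed.

Let $\mathcal W$ be the set of functions $W$ with Lipschitz gradient that obey (3.3) almost everywhere and have $W(0)=0$ and $\nabla W(0)=0$. It is convex, and compact for locally uniform convergence. For $W\in\mathcal W$, let $\nabla\Phi$ be the Brenier map from the normalization of $e^{-W}$ to $\mu$. Apply (D) to this map and to its inverse. Their Lipschitz constants are at most $1/\alpha$ and $\beta$, so $\Phi$ obeys (3.3). If $v$ minimizes $\Phi$, then $\Phi(\cdot+v)-\Phi(v)$ belongs to $\mathcal W$.

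The resulting map of $\mathcal W$ into itself is continuous. Indeed, along a convergent sequence of $W$ the Brenier maps are uniformly Lipschitz, and they are bounded at $0$ because their means vanish. Every subsequential limit is the Brenier map for the limiting $W$.

The Schauder–Tychonoff theorem now gives a fixed point, for which $\nabla\Phi(y)=\nabla W(y-v)$. Since $\mu$ has mean $0$,

$$\int\nabla W(y-v)e^{-W(y)}dy=0=\int\nabla W(y)e^{-W(y)}dy.$$

But $v\cdot\{\nabla W(y)-\nabla W(y-v)\}\ge|v|^2/\beta$, so $v=0$. Take $\psi=W+\text{constant}$. It solves $\det\nabla^2\psi=e^{V(\nabla\psi)-\psi}$, whose right side is positive and locally Lipschitz. By Caffarelli (1990) its Hessian is locally Hölder continuous, and elliptic regularity then makes it smooth. Finally, translate the variable $y$ so that $\nu$ has mean $0$.

Identify $x$ with $y$ by $x=\nabla\psi(y)$, and put $\tau(x)=\nabla^2\psi(y)$. The metric $\nabla^2\psi(y)$ is complete by (3.3). With the measure $\nu$ it has nonnegative curvature by (E). In the variable $x$ its Dirichlet form is $\int\nabla w\cdot\tau\nabla w\,d\mu$. Two integrations by parts give

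$$\int\operatorname{tr}(\tau\nabla^2V)\,d\mu=\int\operatorname{div}_y\{\nabla V(\nabla\psi(y))\}\,d\nu=\int x\cdot\nabla V(x)\,d\mu=d.$$

*A covering.* Let $y$ have law $\nu$, so that $x$ has law $\mu$, and let $\Sigma_x,\Sigma_y$ be their covariances. Integration by parts gives $E\,xy^{\sf T}=I$. Write $h$ for differential entropy. Then $h(\nu)=E\psi(y)$, and Gibbs' inequality gives $h(\mu)\le E\psi^*(x)+\log\int e^{-\psi^*}$. Since $\psi(y)+\psi^*(x)=x\cdot y$, it follows from (C), as in Fathi (2018), that

$$h(\mu)+h(\nu)\le d\log(2\pi e).$$

The entropy of a density $q$ is at least $-\log\sup q$. Hence (A) gives $\det\Sigma_x\det\Sigma_y\le C^d$.

Put $\tilde x=\Sigma_x^{-1/2}x$ and $\tilde y=\Sigma_x^{1/2}y$, and let $\Gamma$ be the covariance of $\tilde y$. Then $\det\Gamma\le C^d$. Also $\Gamma\ge I$, because $\Gamma-I$ is the covariance of $\tilde y-\tilde x$.

Apply Lemma 2.1, with $2M+3$ in place of $M$, to both $\tilde x$ and $\tilde y$. We obtain a set $A$, with $\mu(A^c)\le e^{-Md}$, on which $\tilde x+\tilde y$ lies in a union of $C_M^d$ translates of $8\sqrt d\,\Gamma^{1/2}B$. By comparison of volumes, each translate is covered by at most $(17\sqrt\theta)^d(\det\Gamma)^{1/2}$ balls of radius $r=\sqrt{d/\theta}$.

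The Cauchy–Schwarz inequality along the straight segment from $y$ to $y'$ bounds the Riemannian distance:

$$\operatorname{dist}^2\le(x-x')\cdot(y-y')\le\tfrac14\big|(\tilde x+\tilde y)-(\tilde x'+\tilde y')\big|^2.$$

(Adding a point to its conjugate in this way is the device of Dudley (1974).) Therefore $A$ can be partitioned into $N_0\le(C_M\theta)^{d/2}$ Borel sets of Riemannian diameter at most $r$.

*The operator.* Let $Q$ be one of these sets, with $\mu(Q)>0$, and let $x\in Q$. Averaging (F) over $x'\in Q$ gives

$$(P_sw(x))^2\le e^{r^2/(2s)}\|w\|^2/\mu(Q).$$

This bounds the squared norm of the functional $w\mapsto P_sw(x)$. Integrating over $x\in A$, we get

$$\|1_AP_s\|_{\rm HS}^2\le N_0e^{r^2/(2s)}.$$

Let $\Pi$ be the spectral projection of $-\mathcal L$ on $[0,\theta d]$, and put $T=1_A\Pi$. We have $\Pi=P_s(e^{-s\mathcal L}\Pi)$, and the second factor has norm at most $e^{s\theta d}$. The choice $s=1/\theta$ gives $\|T\|_{\rm HS}^2\le e^{5d/2}N_0$, which completes (3.1).

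By completeness, the functions $w$ in the statement belong to the domain of the Dirichlet form. The spectral theorem gives

$$\theta d\,\|w-\Pi w\|^2\le\int\nabla w\cdot\tau\nabla w\,d\mu,$$

and (3.2) follows. ∎

**4. The number of distinguishable convex bodies.** The metric of Section 3 depends on the density, so it cannot be used directly to describe an unknown one. We shall apply it instead to the geometric mean of a whole family of densities.

THEOREM 4.1. *Let $d\ge2$, $R\ge2$ and $e^{-5d}\le\epsilon\le1/2$. Suppose that $N$ convex bodies of volume $1$ lie in the ball $RB$ of $\mathbb R^d$, and that $|K\triangle K'|>\epsilon$ for any two of them. Then*

$$\log N\le\Big(\frac{C\log(d/\epsilon)}{\epsilon}\Big)^{d/2}+Cd^3\log R. \tag{4.1}$$

Proof. *Step 1. Reduction to isotropic bodies.* Write each body as $FK+b$, with $K$ isotropic and $|\det F|=1$. Then $|b|\le R$. By (A), $\|F\|\le CR$, and hence $\|F^{-1}\|\le(CR)^{d-1}$.

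If $\|F-F'\|+|b-b'|\le\delta$, then (A) gives

$$F^{-1}(F'K+b'-b)\subset(1+\eta)K,\qquad\eta=Cd(CR)^{d-1}\delta.$$

Choose $\delta$ so that $\eta=\epsilon/(8d)$. Then

$$|(FK+b)\triangle(F'K+b')|\le2\{(1+\eta)^d-1\}\le\epsilon/2.$$

The pairs $(F,b)$ can be divided into at most $(CR/\delta)^{d^2+d}\le\exp(Cd^3\log R)$ classes of diameter $\delta$. Within a class, the isotropic versions of the bodies are more than $\epsilon/2$ apart.

It is therefore enough to prove (4.1), without its last term, for isotropic bodies and $e^{-6d}\le\epsilon\le1/2$. Put $L=\log(d/\epsilon)$, so that $1<L\le7d$. In particular, any fixed power of $d/\epsilon$ is at most $C^d$. All the bodies now lie in $R_0B$, where $R_0=Cd$.

By Lemma 2.1 with $M=0$, each body is covered by $2^{d+1}$ balls of radius $C\sqrt d$. After enlarging $C$, their centers may be taken in $\mathbb Z^d\cap CdB$. There are at most $\exp(C^d)$ such lists of centers, a factor that (4.1) can absorb. We may thus assume that one list serves all $N$ bodies.

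*Step 2. Adding noise.* Let $f_K$ be the density proportional to $1_K(x)e^{-\kappa|x|^2/2}$. Here $\kappa\in(0,1]$ is so small that $f_K\le2$ and $\|f_K-1_K\|_1\le\epsilon/100$. For $s>0$ write

$$a=e^{-s},\qquad t=1-a^2.$$

Let $f_{K,s}=e^{-\varphi_{K,s}}$ be the density of $aX+\sqrt tZ$, where $X$ has density $f_K$ and $Z$ is an independent standard normal vector. Then

$$f_{K,s}\le\min\{2a^{-d},(2\pi t)^{-d/2}\}\le C^d. \tag{4.2}$$

Let $m_K(y)\in K$ and $\Sigma_K(y)$ be the conditional mean and covariance of $X$ given $aX+\sqrt tZ=y$. Differentiation gives

$$\nabla\varphi_{K,s}=\frac{y-am_K(y)}t,\qquad\nabla^2\varphi_{K,s}=\frac It-\frac{a^2\Sigma_K(y)}{t^2}. \tag{4.3}$$

The inequality of Brascamp and Lieb (1976) gives $\Sigma_K\le(\kappa+a^2/t)^{-1}I$. Hence

$$\kappa I\le\nabla^2\varphi_{K,s}\le I/t. \tag{4.4}$$

By (A), both $K$ and $aK+z$ lie in $(1+C|z|)K$. Comparing their uniform densities with that of the larger body shows that they are within $Cd(s+|z|)$ in $L^1$. Average this over $z=\sqrt tZ$. For $s\le1$ we obtain

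$$\|f_{K,s}-1_K\|_1\le\epsilon/100+Cd^{3/2}\sqrt s.$$

Let $\gamma_t$ be the density of $\sqrt tZ$. Convexity of the divergence gives $\mathrm{KL}(\gamma_t\|f_{K,s})\le a^2R_0^2/(2t)$.

We may now fix an absolute $C_1\ge2$ such that $s_1=e^{-C_1L}$ and $s_2=C_1L$ satisfy

$$H^2(f_{K,s_1},1_K)\le\epsilon/50,\qquad\mathrm{KL}(\gamma_{t(s_2)}\|f_{K,s_2})\le\epsilon/400. \tag{4.5}$$

On $[s_1,s_2]$ we have $t\ge s_1$. Since $1/t\le1+1/(2s)$, we also have

$$\int_{s_1}^{s_2}ds/t\le2C_1L. \tag{4.6}$$

*Step 3. Weighting the bodies.* Let $M\ge1$ be an absolute constant, to be chosen in Step 5. Let $U$ be the union of the balls of radius $C_M\sqrt d$ about the common centers. Since $aK\subset K$, the normal tail bound shows that, for a suitable $C_M$,

$$\int_{U^c}f_{K,s}\le e^{-Md}\quad\text{for all }K,s. \tag{4.7}$$

After enlarging the constant, $|U|\le C_M^d$ and $U\subset C_MdB$.

Regard $(s,y)\mapsto\nabla\varphi_{K,s}(y)$ as a vector $v_K$ in the Hilbert space with norm

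$$\|v\|^2=\int_{s_1}^{s_2}\int_U(|v|^2+|\partial_sv|^2)\,dy\,ds.$$

The derivative $\partial_sm_K(y)$ is the conditional covariance of $X$ with $-\partial_s\{|y-aX|^2/(2t)\}$. It follows from (4.3) that $v_K$ and $\partial_sv_K$ are bounded by $C_M(d/\epsilon)^C$ on $[s_1,s_2]\times U$. Hence $\|v_K\|^2\le C_M^d$. Since $s_2-s_1\ge1$, every $v$ in this space satisfies $\int_U|v(s,y)|^2dy\le2\|v\|^2$ for each $s$.

Apply Lemma 2.2, with a value $\lambda$ to be chosen later. It gives a probability $\pi$ on the bodies with

$$S(\pi)\ge\log N-\lambda C_M^d. \tag{4.8}$$

Put

$$\bar\varphi_s=E_\pi\varphi_{K,s},\qquad\xi=(\xi_1,\ldots,\xi_d)=\nabla\varphi_{K,s}-\nabla\bar\varphi_s.$$

For every $s\in[s_1,s_2]$, every $i$ and every $e\in L^2(U)$, the lemma also gives

$$E_\pi\Big(\int_U\xi_i\,e\,dy\Big)^2\le\frac1\lambda\int_Ue^2dy. \tag{4.9}$$

By (4.3), $|\xi|\le2R_0/t$ on all of $\mathbb R^d$.

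*Step 4. The geometric mean.* Let $g_s=e^{-\bar\varphi_s}$ and $D(s)=-\log\int g_s$. Let $\mu_s$ denote both the density $e^{D(s)}g_s$ and its distribution. The inequality of the means gives $g_s\le E_\pi f_{K,s}$. For a density $q$,

$$E_\pi\mathrm{KL}(q\|f_{K,s})=\mathrm{KL}(q\|\mu_s)+D(s). \tag{4.10}$$

Hence $D(s_2)\le\epsilon/400$, by (4.5).

Each $f_{K,s}$ solves $\partial_sf=\Delta f+\operatorname{div}(yf)$. Equivalently,

$$\partial_s\varphi=\Delta\varphi-|\nabla\varphi|^2+y\cdot\nabla\varphi-d.$$

Averaging over $\pi$ yields

$$\partial_sg_s=\Delta g_s+\operatorname{div}(yg_s)+g_sE_\pi|\xi|^2.$$

Locally uniformly in $s$, the function $g_s$ has Gaussian tails and the derivatives of $\bar\varphi_s$ that occur here grow polynomially. We may therefore integrate, and we obtain

$$-D'(s)=E_\pi\int|\xi|^2d\mu_s. \tag{4.11}$$

*Step 5. Bounding the derivative.* Fix $s\in[s_1,s_2]$ with $D(s)\le1$. Then $\mu_s\le3E_\pi f_{K,s}$, so (4.2) and (4.7) give

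$$\sup\mu_s\le C^d,\qquad\mu_s(U^c)\le3e^{-Md}.$$

By (4.4), Theorem 3.1 applies to $\mu_s$, and (3.2) applies to each $\xi_i$. Since $\|T\|\le1$, we have, with norms in $L^2(\mu_s)$,

$$\tfrac14\|\xi_i\|^2\le\frac1{\theta d}\int\nabla\xi_i\cdot\tau\nabla\xi_i\,d\mu_s+\|1_{A^c}\xi_i\|^2+\|1_{U^c}\xi_i\|^2+\|T(1_U\xi_i)\|^2. \tag{4.12}$$

We sum over $i$ and average over $\pi$. For the first term, write $J=\nabla^2\varphi_{K,s}$ and $\bar J=E_\pi J$. By (4.4),

$$E_\pi(J-\bar J)^2\le E_\pi J^2\le\bar J/t.$$

The identity in (3.1) therefore gives

$$\sum_iE_\pi\int\nabla\xi_i\cdot\tau\nabla\xi_i\,d\mu_s=\int\operatorname{tr}\{\tau E_\pi(J-\bar J)^2\}\,d\mu_s\le\frac dt.$$

The next two terms contribute at most $4(2R_0/t)^2e^{-Md}$ together.

For the last term, write $\|Tw\|^2=\sum_j\sigma_j^2(\int we_j\,d\mu_s)^2$, where the $e_j$ are orthonormal in $L^2(\mu_s)$ and $\sum\sigma_j^2=\|T\|_{\rm HS}^2$. The operator $T$ depends on $\pi$ and $s$, but not on the body drawn from $\pi$. Thus (4.9) applies with $e=e_j\mu_s$, and

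$$E_\pi\|T(1_U\xi_i)\|^2\le\lambda^{-1}(\sup\mu_s)\|T\|_{\rm HS}^2.$$

Combining these bounds, we find that whenever $D(s)\le1$,

$$-D'(s)\le\frac4{\theta t}+\frac{64R_0^2}{s_1^2}e^{-Md}+\frac{(C_M\theta)^{d/2}}\lambda. \tag{4.13}$$

Now choose the parameters in order. Take $\theta=3200C_1L/\epsilon$. By (4.6), the first term of (4.13) has integral at most $\epsilon/400$ over $[s_1,s_2]$. Because $d/\epsilon\le e^{7d}$, a large absolute $M$ gives the same bound for the second term. Finally, $\lambda=(C_2\theta)^{d/2}$, with a large absolute $C_2$, gives it for the third.

As $s$ decreases from $s_2$, the continuous function $D$ therefore stays at most $\epsilon/100$ for as long as it is at most $1$. It cannot reach $1$, and so $D(s_1)\le\epsilon/100$.

*Step 6. Conclusion.* By (4.10), $E_\pi H^2(\mu_{s_1},f_{K,s_1})\le\epsilon/100$. The bodies with $H^2(\mu_{s_1},f_{K,s_1})\le\epsilon/50$ thus have $\pi$-probability at least $1/2$. By (4.5) and the triangle inequality, any two of them satisfy

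$$|K\triangle K'|=H^2(1_K,1_{K'})\le16\epsilon/50<\epsilon.$$

There is therefore only one such body. Since $\pi$ has an atom of mass at least $1/2$, we have $S(\pi)\le\log2+\frac12\log N$. With (4.8) this gives

$$\log N\le2\log2+2\lambda C_M^d\le(CL/\epsilon)^{d/2}.\qquad∎$$

**5. A nearly minimax density estimator.** A standard construction (compare Ball (1988)) turns densities into bodies. Let $d=p+1$. For a log-concave density $f$ on $\mathbb R^p$, let $K_f\subset\mathbb R^d$ be the closure of

$$\{(ux,u):\ x\in\mathbb R^p,\ 0<u\le(d\,f(x))^{1/d}\}.$$

The function $V=(d\,f)^{-1/d}$ is convex, being the exponential of a convex function. The displayed set is $\{(w,u):u>0,\ uV(w/u)\le1\}$, so it is convex. The map $(x,u)\mapsto(ux,u)$ has Jacobian $u^p$, and hence

$$|K_f|=1,\qquad|K_f\triangle K_g|=\|f-g\|_1. \tag{5.1}$$

Let $\mathcal F$ be a nonempty class of log-concave densities on $\mathbb R^p$ that is closed under invertible affine changes of variable. The class of all log-concave densities is the main example. Fix $\epsilon$ with $e^{-2p}\le\epsilon\le1/2$, and put $R=e^{C_3p^2}$, where $C_3$ is a large absolute constant.

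Among the $g\in\mathcal F$ with $K_g\subset RB$, choose a maximal set $g_1,\ldots,g_N$ whose members are more than $\epsilon/10$ apart in $L^1$. By (5.1) and Theorem 4.1,

$$\log N\le\Big(\frac{C\log(p/\epsilon)}\epsilon\Big)^{(p+1)/2}+Cp^5\le\Big(\frac{C'\log(p/\epsilon)}\epsilon\Big)^{p/2}. \tag{5.2}$$

The second inequality holds with an absolute $C'$ because $1/\epsilon\le e^{2p}$.

The estimate is defined as follows. Let $b=x_{p+1}$, and let $F$ be the matrix with columns $x_1-b,\ldots,x_p-b$. It is almost surely invertible. Apply the rule (G) to the standardized observations $F^{-1}(x_j-b)$, $j>p+1$, and to the candidates $g_1,\ldots,g_N$. If $\hat g$ is selected, put

$$\hat f_n(x)=|\det F|^{-1}\,\hat g\big(F^{-1}(x-b)\big). \tag{5.3}$$

This estimate belongs to $\mathcal F$.

THEOREM 5.1. *There is an absolute constant $C$ such that, if $p\ge2$, $e^{-2p}\le\epsilon\le1/2$ and*

$$n\ge\Big(\frac{C\log(p/\epsilon)}\epsilon\Big)^{p/2}, \tag{5.4}$$

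*then $E\|\hat f_n-f\|_1\le\epsilon$ for every $f\in\mathcal F$.*

Proof. The estimate is affine equivariant and the loss is affine invariant, so we may assume that $f$ is isotropic. Given $x_1,\ldots,x_{p+1}$, the standardized observations have density $g(x)=|\det F|f(Fx+b)$. We first show that $K_g\subset RB$ with probability at least $1-\epsilon/10$.

By (B), $K_f$ contains the cone $\{(ux,u):|x|\le1/9,\ 0<u\le2^{-8}\}$, and hence a ball of radius $c$. A point of $K_f$ at distance $\rho$ from the center of that ball spans, with a central section of the ball, a cone of volume at least $\rho d^{-1}(c/\sqrt d)^{d-1}$. Since $K_f$ has volume $1$ and contains $0$, it follows that $K_f\subset(Cd)^dB$.

Put $\Lambda=e^{6p}$. By Markov's inequality, the probability that one of $x_1,\ldots,x_{p+1}$ has length greater than $\Lambda$ is at most $p(p+1)/\Lambda^2$. The distance from the $i$th column of $F$ to the span of the others is $|v\cdot(x_i-b)|$, where the unit vector $v$ and the point $b$ are independent of $x_i$. By (B), this distance is less than $1/\Lambda$ with probability at most $2/\Lambda$. The lengths of the rows of $F^{-1}$ are the reciprocals of these distances.

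Thus, outside an event of probability $3p/\Lambda\le\epsilon/10$, each of $|b|$, $\|F\|$ and $\|F^{-1}\|$ is at most $2\sqrt p\,\Lambda$. Now $K_g$ is the image of $K_f$ under the linear map

$$(w,u)\mapsto|\det F|^{1/d}\big(F^{-1}(w-ub),\,u\big),$$

whose norm is then at most $e^{Cp}$. Hence $K_g\subset RB$ if $C_3$ is large enough.

When this inclusion holds, some $g_j$ is within $\epsilon/10$ of $g$. Otherwise the loss is still at most $2$. By (G),

$$E\|\hat f_n-f\|_1\le\frac{2\epsilon}{10}+\frac{3\epsilon}{10}+\Big(\frac{8\log(2N^2)}{n-p-1}\Big)^{1/2}.$$

By (5.2) and the bound $\epsilon^{-2}\le e^{4p}$, the last term is at most $\epsilon/2$ when the constant in (5.4) is large enough. ∎

COROLLARY 5.2. *The inequalities (1.2) hold for all $p\ge2$ and $1\le n\le e^{p^2}$. In the same range they also hold with $H^2$ as the loss. For either loss they remain true when $f$ is restricted to uniform densities on convex bodies.*

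Proof. Since $H^2\le\|\cdot\|_1$ and $n^{-2/(p+1)}\ge n^{-2/p}$, all the lower bounds follow from the theorem of Kur, Dagan and Rakhlin stated in Section 1. It remains to bound $R(n,p)$ from above.

Put $\ell=\log(pn^{1/p})$ and $\epsilon=C_4\ell n^{-2/p}$, where $C_4\ge2$. If $\epsilon>1/2$, any density has loss at most $2\le4\epsilon$. Otherwise $\epsilon\ge n^{-2/p}\ge e^{-2p}$ and $\log(p/\epsilon)\le2\ell$. Since $n=(C_4\ell/\epsilon)^{p/2}$, condition (5.4) holds for a large absolute $C_4$, and $R(n,p)\le\epsilon$. ∎

**6. Two special cases.** Suppose first that $f$ is uniform on an unknown convex body $K\subset\mathbb R^p$. Take for $\mathcal F$ the class of all such densities. Then (5.3) is uniform on a convex body $\hat K$, and

$$\|\hat f_n-f\|_1=2-\frac{2|K\cap\hat K|}{\max(|K|,|\hat K|)}\ge\frac{|K\triangle\hat K|}{|K\cup\hat K|}.$$

Under the conditions of Theorem 5.1, the last ratio therefore has expectation at most $\epsilon$.

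To do this well in high dimensions, an estimate must put mass outside the convex hull of the sample. The following familiar argument, in the manner of Elekes (1986), shows why. Let $K=B$. If $z$ is in the hull, some observation satisfies $x_i\cdot z\ge|z|^2$, and hence $|x_i-z|^2\le1-|z|^2$. This has probability at most $n(1-|z|^2)^{p/2}$, which is at most $1/2$ on the shell $0\le1-|z|^2\le(2n)^{-2/p}$. That shell has probability at least $1-\exp(-pn^{-2/p}/4)$. Consequently every density estimate $\tilde f_n$ that vanishes off the hull satisfies

$$E\|\tilde f_n-f\|_1\ge1-\exp(-pn^{-2/p}/4). \tag{6.1}$$

The log-concave maximum likelihood estimate is of this kind (Cule, Samworth and Stewart (2010)). By (1.2) and (6.1), its worst-case risk exceeds the minimax risk by a factor of at least $cp/\log p$ throughout the range $p^{p/2}\le n\le p^p$.

The second case is discrimination, the problem from which the work of Loftsgaarden and Quesenberry arose. Let two populations have log-concave densities $f_1,f_2$ and known prior probabilities $\pi_1,\pi_2$. Estimate each density by (5.3), and assign a new point to the population with the larger value of $\pi_i\hat f_i$. Wherever this rule differs from the Bayes rule,

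$$|\pi_1f_1-\pi_2f_2|\le\pi_1|\hat f_1-f_1|+\pi_2|\hat f_2-f_2|.$$

The excess probability of error is the integral of the left side over those points. Hence, if both training samples meet the conditions of Theorem 5.1, the expected probability of error is within $\epsilon$ of the Bayes risk.
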